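# The Critical Tolerance of Functional Gradient Descent with Adaptive Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional gradient descent (FGD) can be implemented by replacing each gradient with a finite representation, such as a tree, refined until its relative error falls below a tolerance. In kernel regression this error is measured in the sup norm, and the existing guarantee on $n$ data points requires a tolerance below $n^{-2}$. We ask how large the tolerance can really be. For least squares in a Sobolev space on quasi-uniform data, the answer is of order exactly $1/\log n$. Below this threshold every run converges, with a learning rate independent of $n$ and a rate exponent within a constant factor of that of exact FGD. Above it, from every initialization with positive loss, some sequence of trees passes the test at every step and drives the loss to infinity. The same threshold holds for i.i.d. data when the error is measured at the data points. For arbitrary kernels, the Lebesgue constant of kernel interpolation governs the threshold up to a factor of order $\sqrt n$.

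## 1 Introduction

Gradient descent in function space avoids the nonconvexity introduced by a parametrization, but its gradients must be approximated before they can be stored. Csillag et al. [1] do this adaptively. They take steps $f_{t+1}=f_t-\eta g_t$, refining the representation of $g_t$ until

$$\|g_t-\nabla L(f_t)\|_{\mathcal B}\le \epsilon\,\|g_t\|_{\mathcal B}.$$

A distinctive feature of their method is that the gradient is taken in a Hilbert space $\mathcal H$, while the test is carried out in a larger Banach space $\mathcal B$. For regression, $\mathcal H$ is a reproducing kernel Hilbert space (RKHS), $\mathcal B$ carries the sup norm, and $g_t$ is a decision tree.

This freedom comes at a cost. When $\mathcal B=\mathcal H$, a constant tolerance $\epsilon$ suffices. For regression with trees, the guarantee in [1] requires a tolerance quadratic in the smallest eigenvalue of the normalized kernel matrix, and always below $n^{-2}$. Since the tolerance decides how far the trees must be grown, it matters whether this cost comes from the analysis or from the method.

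We therefore study the *critical tolerance*, the supremum of those $\epsilon$ for which passing the test forces convergence. **For least squares in a Sobolev space, the critical tolerance is $\Theta(1/\log n)$.** Far coarser trees are safe than was known, yet no constant tolerance is safe for all sample sizes. Table 1 summarizes the results.

| Kernel and design | Test on the whole domain | Test on the data |
|---|---|---|
| Standard Sobolev, quasi-uniform | $\Theta(1/\log n)$ | $\Theta(1/\log n)$ |
| Standard Sobolev, i.i.d. | between $\frac{c}{\Lambda\log n}$ and $\frac1{\Lambda-1}$ | $\Theta(1/\log n)$ |
| Gaussian, equispaced | $2^{-n+O(\log n)}$ | at least $\frac1{1+\sqrt n}$ |
| A kernel matrix of condition number 2 | $\Theta(1/\sqrt n)$ | $\Theta(1/\sqrt n)$ |

**Table 1: Critical tolerances for the squared loss.** Here $\Lambda$ is the Lebesgue constant.

The **main contributions** are the following.

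- We prove linear convergence at tolerance $c/\log n$. The proof bounds the accumulated effect of all errors and does not require each step to decrease the loss.
- We construct divergent runs at tolerance $C/\log n$ for every kernel whose RKHS is a Sobolev space, including the Matérn kernels. These runs use adversarial leaf values, and we show that leaf averaging rules them out.
- We give two-sided bounds for arbitrary kernels that do not involve the condition number.

**Related work.** Gradient descent with relative errors goes back to Polyak [2] and has been analyzed in detail for Euclidean norms [3, 4, 5]. Passing to the sup norm by norm equivalence costs a factor $\sqrt n$. Proposition 4.1 records what this route gives. The closest result to ours is the guarantee of [1], which also covers non-quadratic losses.

The logarithm reflects the failure of maximal regularity in the sup norm [6, 7], which also produces logarithms in parabolic finite element estimates [8]. That failure only shows that errors can build up a large response at one instant. Similarly, the necessity of the small-gain condition in robust control [9] allows perturbations with memory. Here the error budget is set by the *current* gradient, so the large response must be sustained forever. This is the purpose of our relay construction.

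Our convergence proof uses sampling inequalities [10], Davies' method of conjugating by weights [11], and quadratic estimates for accretive operators [12]. Its Cauchy–Schwarz step resembles the path length bounds of [13]. Sup-norm stability of kernel smoothers is studied in [14, 15]. Bounded Lebesgue constants for quasi-uniform points on closed manifolds are due to [16], and we include a short proof of the version we need.

## 2 Background: kernel regression and certified runs

Let $\Omega=[0,1]^d$, let $K$ be a continuous kernel on $\Omega$ with RKHS $\mathcal H$, and put $\kappa=\max_xK(x,x)$. Fix distinct points $X=\{X_1,\dots,X_n\}\subset\Omega$ with $n\ge2$. The loss and its functional gradient are

$$L(f)=\frac1{2n}\sum_{i=1}^n\big(f(X_i)-Y_i\big)^2,\qquad \nabla L(f)=\frac1n\sum_{i=1}^n\big(f(X_i)-Y_i\big)K(X_i,\cdot).$$

As in [1], these formulas are used for all bounded $f$.

We identify vectors with functions on $X$ and write

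$$\|u\|_Z=\sup_Z|u|,\qquad \langle u,v\rangle_n=\frac1n\sum_iu(X_i)\overline{v(X_i)},\qquad \|u\|_n^2=\langle u,u\rangle_n .$$

The matrix $A=\frac1n(K(X_i,X_j))_{ij}$ is assumed positive definite, with smallest eigenvalue $\lambda$. Its trace is at most $\kappa$, so $\lambda\le\kappa/n$ and its spectrum lies in $(0,\kappa)$. Learning rates always satisfy $0<\eta\le1/\kappa$.

The kernel interpolant of a vector $y$ is $\mathcal Iy=\frac1n\sum_i(A^{-1}y)_iK(X_i,\cdot)$. It has the least norm among all interpolants in $\mathcal H$, and

$$\langle\mathcal Iy,v\rangle_{\mathcal H}=\langle A^{-1}y,v\rangle_n\qquad(v\in\mathcal H).\tag{1}$$

Put $\Lambda_Z=\max_{y\neq0}\|\mathcal Iy\|_Z/\|y\|_X$. Thus $\Lambda_X=1$, and $\Lambda:=\Lambda_\Omega$ is the *Lebesgue constant*.

For $Z\in\{\Omega,X\}$, a run $f_{t+1}=f_t-\eta g_t$ is *$(\epsilon,Z)$-certified* if

$$\|g_t-\nabla L(f_t)\|_Z\le\epsilon\|g_t\|_Z\qquad\text{for all }t.$$

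The test of [1] is the case $Z=\Omega$. The *critical tolerance* $\epsilon^\star_Z$ is the supremum of those $\epsilon$ for which some learning rate makes every $(\epsilon,Z)$-certified run satisfy $L(f_t)\to0$, for all $Y$ and $f_0$. In this notation, Propositions 3.6 and A.2 of [1] give

$$\epsilon^\star_\Omega\ge\frac{\lambda^2}{\lambda^2+\kappa^2},$$

and the right side is less than $n^{-2}$.

## 3 The critical tolerance

Let $w_t=\nabla L(f_t)|_X$ and $e_t=g_t|_X-w_t$. With the residual $r_t=f_t|_X-Y$, we have $w_t=Ar_t$ and $\nabla L(f_t)=\mathcal Iw_t$. Hence

$$w_{t+1}=w_t-\eta A(w_t+e_t),\qquad 2\lambda^2L(f_t)\le\|w_t\|_n^2\le\|w_t\|_X^2\le2\kappa^2L(f_t).\tag{2}$$

This recursion captures the problem in both directions.

**Lemma 3.1 (Reduction to the data).**

(i) Every $(\epsilon,Z)$-certified run with $\epsilon<1$ satisfies $\|e_t\|_X\le\frac{\epsilon\Lambda_Z}{1-\epsilon}\|w_t\|_X$.

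(ii) Let $(w_t,e_t)$ solve the recursion in (2) with $w_0=\nabla L(f_0)|_X$. Suppose $\|e_t\|_X\le\delta\|\mathcal Iw_t\|_Z$ for all $t$, where $\delta<\epsilon/(1+\epsilon)$. Then it arises from an $(\epsilon,Z)$-certified run from $f_0$ in which all $g_t$ are constant on the leaves of one dyadic tree.

We use two assumptions.

**Assumption 3.2 (Sobolev kernel).** For some real $s>d/2$, $\mathcal H=H^s(\Omega)$ with an equivalent norm.

We call the kernel *standard* if $s$ is an integer and $\langle u,v\rangle_{\mathcal H}=\sum_{|\alpha|\le s}\int_\Omega D^\alpha u\,\overline{D^\alpha v}$.

**Assumption 3.3 (Balanced design).** There are a constant $M\ge1$ and a scale $h\in(0,1]$, with $nh^d\le M\log n$, such that every closed axis-parallel cube $Q\subset\Omega$ of side at least $h$ contains between $n|Q|/M$ and $Mn|Q|$ data points. Distinct data points are at distance at least $n^{-M}$.

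We call the design *quasi-uniform* if distinct points are also at distance at least $h/M$, as on a regular grid. An i.i.d. sample from a density bounded above and away from zero is balanced with probability $1-O(1/n)$; see Appendix A.1.

Under these assumptions, $c$ and $C$ denote positive constants depending only on the kernel and $M$, and $n$ exceeds such a constant. No constant depends on $\eta$.

### 3.1 Convergence

Unrolling (2) gives

$$w_t=(I-\eta A)^tw_0-\sum_{j<t}G_je_{t-1-j},\qquad G_j=\eta A(I-\eta A)^j.\tag{3}$$

The first term is exact FGD. The next lemma bounds the total influence of all past errors on a single data point.

**Lemma 3.4 (Total gain).** For a standard kernel and a balanced design, with $\theta=(1-\eta\lambda)^{1/8}$,

$$\max_i\sum_{t\ge0}\theta^{-t-1}\sum_{j=1}^n|(G_t)_{ij}|\le C\log n .$$

**Proposition 3.5 (Convergence below the threshold).** In the setting of Lemma 3.4, every $(\epsilon,Z)$-certified run with $\epsilon\le c/(\Lambda_Z\log n)$ satisfies

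$$L(f_t)\le4n(\kappa/\lambda)^2\,(1-\eta\lambda)^{t/4}\,L(f_0).$$

For comparison, the worst-case factor for exact FGD is $(1-\eta\lambda)^{2t}$.

### 3.2 Divergence

FGD absorbs a bump-shaped error of width $\ell$ in about $\ell^{-2s}/\eta$ steps, and takes about as long to forget it. We can therefore insert a narrow bump first, then a wider one before the first has faded, and so on. Only one bump enters the error at any time, but $J$ bumps pile up in the gradient to a height of order $J$.

The peak is short-lived, and the error budget shrinks when it fades. We therefore build peaks at many sites on staggered schedules. Each peak supplies the budget for building the next ones.

**Lemma 3.6 (Relay).** Under Assumptions 3.2 and 3.3, there are an integer $J\ge c\log n$ and distinct indices $i_0,\dots,i_{N-1}$ with the following property. For any signs $\sigma_p\in\{\pm1\}$, the recursion in (2) has a periodic solution $(\bar w_t,\bar e_t)$ such that

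$$\|\bar e_t\|_X\le1\quad\text{and}\quad\max_p\sigma_p\bar w_t(X_{i_p})\ge J/2-1\qquad\text{for all }t.$$

**Proposition 3.7 (Divergence above the threshold).** Under Assumptions 3.2 and 3.3, let $\epsilon\ge C/\log n$ and $Z\in\{\Omega,X\}$. For every learning rate, all labels and every $f_0$ with $L(f_0)>0$, there is an $(\epsilon,Z)$-certified run from $f_0$ along which $L(f_t)$ grows exponentially. Its approximations are constant on the leaves of one dyadic tree.

Combining the two propositions gives the main result.

**Theorem 3.8.** Consider a standard Sobolev kernel and a balanced design.

(i) **Test on the data:** $\ c/\log n\le\epsilon_X^\star\le C/\log n$.

(ii) **Test on the domain:** $\ c/(\Lambda\log n)\le\epsilon^\star_\Omega\le C/\log n$.

(iii) **Quasi-uniform designs:** If the design is quasi-uniform, then $\Lambda\le C$, and hence $\epsilon^\star_\Omega=\Theta(1/\log n)$.

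The upper bounds hold for every kernel in Assumption 3.2. We prove the lower bounds only for standard kernels.

### 3.3 Representations that are safe at every tolerance

Proposition 3.7 concerns what the test alone can guarantee. The obstruction disappears if the leaves are fitted by least squares, as in gradient boosting [17].

**Proposition 3.9 (Leaf averages).** Take any kernel and design from Section 2. Suppose that, on each leaf containing data, $g_t$ equals the average of $\nabla L(f_t)$ over the data in that leaf. The trees may vary with $t$. If the run is $(\epsilon,X)$-certified for some finite $\epsilon$, then

$$L(f_t)\le\frac\kappa\lambda\Big(1-\frac{\eta\lambda}{n(1+\epsilon)^2}\Big)^tL(f_0).$$

## 4 Other kernels

We now drop Assumptions 3.2 and 3.3.

### 4.1 Arbitrary kernels

**Proposition 4.1.** For every kernel and design,

$$\epsilon^\star_X\ge\frac1{1+\sqrt n},\qquad\frac1{1+\Lambda\sqrt n}\le\epsilon^\star_\Omega\le\frac1{\Lambda-1}.$$

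The upper bound has a simple cause. A gradient that is large between the data points makes the test lenient at the data points.

### 4.2 The Gaussian kernel

For the kernel family used in the experiments of [1], the choice of test set can matter exponentially.

**Proposition 4.2.** Fix $\mu>0$. For $K(x,y)=e^{-\mu(x-y)^2}$ on $[0,1]$ and $X_j=(j-1)/(n-1)$, we have $\epsilon_\Omega^\star=2^{-n+O(\log n)}$.

### 4.3 A well-conditioned kernel

The factor $\sqrt n$ in Proposition 4.1 is unavoidable. A nearly perfectly conditioned problem can tolerate much less error than the ill-conditioned problems of Theorem 3.8.

**Proposition 4.3.** For $n$ a power of two and any design, there is a kernel for which $\Lambda=1$, the matrix $A$ has condition number $2$, and both critical tolerances are $\Theta(1/\sqrt n)$.

## A Proofs

Write $B=A^{-1}$ and $\|y\|_{1,n}=\frac1n\sum_j|y_j|$, and let $\mathbf 1_i$ be the $i$-th unit vector. Spaces are complexified where needed.

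### A.1 Preliminaries

*Proof of Lemma 3.1.* (i) The test and the triangle inequality give $\|g_t-\mathcal Iw_t\|_Z\le\frac\epsilon{1-\epsilon}\|\mathcal Iw_t\|_Z$. Now use $X\subset Z$ and the definition of $\Lambda_Z$.

(ii) Choose $\delta'>0$ with $\delta+\delta'<\epsilon/(1+\epsilon)$. The interpolants form a finite-dimensional space of continuous functions. So there is a dyadic partition, with at most one data point per cell, such that every $\mathcal Iy$ oscillates by at most $\delta'\|y\|_X$ on each cell.

Set $g_t=(w_t+e_t)_i$ on the cell containing $X_i$. On every other cell, use the value of $\mathcal Iw_t$ at its centre. By induction $\nabla L(f_t)=\mathcal Iw_t$, and

$$\|g_t-\mathcal Iw_t\|_Z\le(\delta+\delta')\|\mathcal Iw_t\|_Z\le\frac{\delta+\delta'}{1-\delta-\delta'}\|g_t\|_Z\le\epsilon\|g_t\|_Z.\qquad\square$$

**Random designs are balanced.** Take $h=(M\log n/n)^{1/d}$ and a grid with mesh in $[h/8,h/4]$. For large $M$, Chernoff's inequality and a union bound show that every cell holds between half and twice its expected count, with probability $1-O(1/n)$. A cube $Q$ of side at least $h$ contains cells of total volume at least $2^{-d}|Q|$, and is covered by cells of total volume at most $2^d|Q|$. This gives the required counts. Separation fails with probability $O(n^{2-Md})$.

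**Counting and bumps.** In a balanced design, a cube of side $h$ contains a point. Hence $nh^d\ge1/M$, and $\log(1/h)$ is comparable to $\log n$. A ball of radius $\ell\ge h$ contains at most $Cn\ell^d$ points.

Fix a smooth $\phi$, compactly supported in the open unit ball, with $0\le\phi\le1=\phi(0)$. Put $\varphi_{i,\ell}(x)=\phi((x-X_i)/\ell)$. By scaling and counting,

$$\|\varphi_{i,\ell}\|_{\mathcal H}^2\le C\ell^{d-2s}\quad(\ell\le1),\qquad\|\varphi_{i,\ell}\|_n^2\le C\ell^d\quad(\ell\ge h).\tag{4}$$

For $\ell=n^{-M}$, the function $\sum_jy_j\varphi_{j,\ell}$ interpolates $y$. Hence $\langle By,y\rangle_n=\|\mathcal Iy\|^2_{\mathcal H}\le n^C\|y\|_n^2$, that is,

$$\lambda\ge n^{-C}.\tag{5}$$

**Lemma A.1 (Sampling inequality).** Under Assumptions 3.2 and 3.3, let $\rho\in[h,1]$ and $E_\rho(u)=\rho^{2s}\|u\|^2_{\mathcal H}+\|u\|_n^2$. Then

$$\|u\|_\Omega^2\le C\rho^{-d}E_\rho(u).$$

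If $s$ is an integer, then also $\sum_{|\alpha|\le s}\rho^{2|\alpha|}\|D^\alpha u\|_{L^2}^2\le CE_\rho(u)$.

*Proof.* By Markov's polynomial inequality, there is $c_0>0$ such that any polynomial $p$ of degree less than $s$ on a cube $Q$ satisfies $|p|\ge\frac12\|p\|_Q$ on a subcube of relative side $c_0$. Tile $\Omega$ by congruent cubes $Q$ of side $\ell\in[\rho,C\rho]$ with $c_0\ell\ge h$. Counting the points in the subcube gives

$$\|p\|_Q^2\le \frac{C}{n\rho^d}\sum_{X_j\in Q}|p(X_j)|^2 .$$

The Bramble–Hilbert lemma, which also holds for fractional orders [18], and the Sobolev embedding provide such a $p$ with $\|u-p\|_Q\le C\rho^{s-d/2}|u|_{H^s(Q)}$. Since $Q$ holds at most $Cn\rho^d$ points,

$$\|u\|_Q^2\le C\rho^{-d}\Big(\rho^{2s}|u|^2_{H^s(Q)}+\frac1n\sum_{X_j\in Q}|u(X_j)|^2\Big).$$

This proves the first claim. For integer $s$, multiply by $|Q|$ and sum to get $\|u\|_{L^2}^2\le CE_\rho(u)$. Then apply the interpolation inequality $\rho^{2j}|u|_{H^j}^2\le C(\rho^{2s}|u|_{H^s}^2+\|u\|_{L^2}^2)$. $\square$

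### A.2 Convergence (Section 3.1)

*Proof of Lemma 3.4.* For a standard kernel, $2s\ge d+1$. Also $\kappa\ge1$, because $\|1\|_{\mathcal H}=1$. Fix $i$ and put $\Delta=n\mathbf 1_i$. By symmetry, $\sum_j|(G_t)_{ij}|=\|G_t\Delta\|_{1,n}$.

**Step 1: weights.** For $\rho\in[h,1]$ and a constant $\nu\in(0,1]$ fixed below, set

$$\omega_\rho(x)=\big(1+\nu^2|x-X_i|^2/\rho^2\big)^{(d+1)/2},\qquad\|y\|_{[\rho]}=\|\omega_\rho y\|_n .$$

For a vector $y$, let $v=\omega_\rho\mathcal Iy$. We claim that

$$\Big|\langle By,\omega_\rho^2y\rangle_n-\|v\|^2_{\mathcal H}\Big|\le C_1\nu\big(\|v\|_{\mathcal H}^2+\rho^{-2s}\|y\|^2_{[\rho]}\big),\tag{6}$$

with $C_1$ independent of $\nu$. By (1), the pairing on the left equals $\langle\omega_\rho^{-1}v,\omega_\rho v\rangle_{\mathcal H}$. For $1\le|\alpha|\le s$ we have $|D^\alpha\omega_\rho^{\pm1}|\le C\nu\rho^{-|\alpha|}\omega_\rho^{\pm1}$. The Leibniz rule therefore gives

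$$D^\alpha(\omega_\rho^{\pm1}v)=\omega_\rho^{\pm1}(D^\alpha v+R^\pm_\alpha),\qquad|R_\alpha^\pm|\le C\nu\sum_{\beta<\alpha}\rho^{|\beta|-|\alpha|}|D^\beta v|.$$

By Lemma A.1, both $\|D^\alpha v\|_{L^2}$ and $\nu^{-1}\|R_\alpha^\pm\|_{L^2}$ are at most $C\rho^{-s}E_\rho(v)^{1/2}$. The weights cancel in the inner product, which proves (6).

Fix $\nu$ with $2\kappa C_1\nu\le1/8$. Counting points in dyadic shells gives $\|\omega_\rho^{-1}\|_{1,n}\le C\rho^d$. Two applications of Cauchy–Schwarz then give

$$\|y\|_{1,n}\le C\rho^{d/2}\|y\|_{[\rho]}^{1/2}\|y\|_n^{1/2}\le C\rho^{d/2}\|y\|_{[\rho]}.\tag{7}$$

**Step 2: resolvents.** For $0<|z|\le2\kappa$ and $|\arg z|\le5\pi/6$, define

$$S(z)=(I+zB)^{-1},\qquad\rho(z)=\min\{1,\max\{h,|z|^{1/(2s)}\}\}.$$

Let $y=S(z)b$ and $\rho\in[\rho(z),1]$, so that $|z|\rho^{-2s}\le2\kappa$. Pair $zBy+y=b$ with $\omega_\rho^2y$. For $a_1,a_2\ge0$ we have $|za_1+a_2|\ge\frac14(|z|a_1+a_2)$. The error in (6) can thus be absorbed, leaving

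$$|z|\,\|v\|_{\mathcal H}^2+\|y\|_{[\rho]}^2\le8\,|\langle b,\omega_\rho^2y\rangle_n|.\tag{8}$$

In particular $\|S(z)b\|_{[\rho]}\le8\|b\|_{[\rho]}$. If instead $h\le\rho<\rho(z)$, then

$$1\le\omega_\rho/\omega_{\rho(z)}\le(\rho(z)/\rho)^{d+1}\le|z|\rho^{-2s}.$$

So for every $\rho\in[h,1]$,

$$\|S(z)b\|_{[\rho]}\le C(1+|z|\rho^{-2s})\|b\|_{[\rho]}.\tag{9}$$

**Step 3: the contribution of each scale.** For real $z\in(0,1]$, define

$$\Psi(z)=(I-S(z))S(z),\qquad F(z)=\rho(z)^{d/2}\|\Psi(z)\Delta\|_{[\rho(z)]}.$$

We claim that

$$F\le C\sqrt{\log n},\qquad\int_{\lambda/2}^1F(z)\frac{dz}z\le C\log n.\tag{10}$$

First let $z\ge h^{2s}$ and $\rho=\rho(z)$. Taking $b=\Delta$ in (8) and using Lemma A.1,

$$E_\rho(v)\le8|v(X_i)|\le C\rho^{-d/2}E_\rho(v)^{1/2}.$$

Hence $\|S(z)\Delta\|_{[\rho]}\le C\rho^{-d/2}$, and (9) gives $F(z)\le C$. This range contributes at most $C\log n$ to the integral.

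Now let $z\le h^{2s}$. Since $\|\Delta\|_{[h]}=\sqrt n$, (9) gives $F(z)\le C\sqrt{nh^d}\le C\sqrt{\log n}$. Put $y_1=S(z)\Delta$ and $y_2=S(z)^2\Delta$. Then $dy_1/dz=-By_2$ and $\Psi(z)\Delta=y_1-y_2=zBy_2$. Consequently

$$-\frac12\frac d{dz}\|y_1\|_{[h]}^2=\langle By_2,\omega_h^2y_2\rangle_n+\frac1z\|\Psi(z)\Delta\|_{[h]}^2 .$$

By (6) and (9), the first term on the right is at least $-Ch^{-2s}n$. Integrating from $z=0$, where $y_1=\Delta$, yields

$$\int_0^{h^{2s}}F(z)^2\frac{dz}z\le Cnh^d\le C\log n.$$

By Cauchy–Schwarz and (5), this range contributes at most $C\sqrt{\log n}\sqrt{\log(2/\lambda)}\le C\log n$. This proves (10).

**Step 4: from resolvents to iterations.** Let $\eta t\ge1$, take any $z\in I_t:=[\frac1{\eta(t+1)},\frac1{\eta t}]$, and put $\rho=\rho(z)$. Then

$$G_t=\eta z\,\chi(A)\Psi(z),\qquad\chi(\zeta)=(1+\zeta/z)^2(1-\eta\zeta)^t.$$

Write $\chi(A)$ as a Cauchy integral over the boundary of

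$$\{|\zeta|\le z\}\cup\{|\zeta|\le3\kappa/2,\ |\arg\zeta|\le\pi/6\}.$$

On this contour, the operator norm of $(\zeta-A)^{-1}$ for $\|\cdot\|_{[\rho]}$ is at most $C|\zeta|^{-1}(1+|\zeta|/z)$. On the inner arc and the two segments, this follows from (9) and $(\zeta-A)^{-1}=\zeta^{-1}(I-S(-\zeta))$. On the outer arc, the unweighted norm is at most $2/\kappa$, and $1\le\omega_\rho\le C\rho^{-2s}\le C/z$.

On the inner arc, $|1-\eta\zeta|^t\le(1+1/t)^t\le3$. Elsewhere on the contour, $|1-\eta\zeta|^2\le1-\eta|\zeta|/5$, so $|1-\eta\zeta|^t\le e^{-c|\zeta|/z}$. Thus the weighted operator norm of $\chi(A)$ is at most

$$C\oint(1+|\zeta|/z)^3e^{-c|\zeta|/z}\frac{|d\zeta|}{|\zeta|}\le C.$$

Since $\eta z\le1/t$, we conclude that

$$\rho(z)^{d/2}\|G_t\Delta\|_{[\rho(z)]}\le CF(z)/t\qquad\text{for every }z\in I_t.\tag{11}$$

**Step 5: summation.** For $\eta t\le1/\lambda$ we have $\theta^{-t-1}\le C$, because $\eta\lambda\le1/2$. We treat three ranges of $t$.

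If $\eta t<1$, the absolute row sums of $G_t$ are at most $\eta\kappa(1+\eta\kappa)^t\le C\eta$. These terms contribute at most $C$.

If $1\le\eta t\le1/\lambda$, use (7), (11) and $\int_{I_t}dz/z\ge1/(2t)$ to get

$$\|G_t\Delta\|_{1,n}\le C\int_{I_t}F(z)\frac{dz}{z}.$$

The intervals $I_t$ lie in $[\lambda/2,1]$ and have disjoint interiors. By (10), these terms contribute at most $C\log n$.

If $\eta t>1/\lambda$, put $\rho=\rho(1/(\eta t))$ and $t'=\lceil t/2\rceil$. Then $\eta t'\ge1$, $\rho\le\rho(1/(\eta t'))$, and $\|G_t\Delta\|_n\le(1-\eta\lambda)^{t-t'}\|G_{t'}\Delta\|_n$. Applying (10) and (11) at $t$ and at $t'$ gives

$$\rho^{d/2}\|G_t\Delta\|_{[\rho]}\le \frac{C\sqrt{\log n}}t,\qquad\rho^{d/2}\|G_t\Delta\|_n\le \frac{C\theta^{4t}\sqrt{\log n}}t.$$

By (7), $\|G_t\Delta\|_{1,n}\le C\eta\lambda\,\theta^{2t}\sqrt{\log n}$. Since $1-\theta\ge\eta\lambda/8$, these terms contribute at most $C\sqrt{\log n}$. $\square$

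*Proof of Proposition 3.5.* Let $W_T=\max_{t\le T}\theta^{-t}\|w_t\|_X$. We have $\|(I-\eta A)^tw_0\|_X\le\sqrt n\,\theta^t\|w_0\|_n$. By (3) and Lemmas 3.1(i) and 3.4,

$$W_T\le\sqrt n\,\|w_0\|_n+\frac{\epsilon\Lambda_Z}{1-\epsilon}\,C\log n\cdot W_T .$$

For small enough $c$, the coefficient of $W_T$ on the right is at most $1/2$. Hence $\|w_t\|_X\le2\sqrt n\,\theta^t\|w_0\|_n$, and (2) gives the claim. $\square$

### A.3 Divergence (Section 3.2)

*Proof of Lemma 3.6.* Let $R\ge2$ be an integer constant, fixed in Step 2. Define

$$J=\Big\lfloor\frac d{16}\log_R\frac1h\Big\rfloor,\quad N=R^J,\quad\tau=\lceil h^{-s}/\eta\rceil,\quad T_k=R^k\tau,\quad P=T_J=N\tau,$$

and

$$z_k=\frac1{\eta T_k},\qquad\rho_k=z_k^{1/(2s)},\qquad\ell_k=\sqrt{\rho_k\rho_{k+1}}.$$

Then $J$ is comparable to $\log n$, and $N\le h^{-d/16}$. For large $n$ we also have $\eta P\le2h^{-s-d/16}\le h^{-2s}$. Thus $h\le\rho_k\le h^{1/2}$ for $0\le k\le J$.

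**Step 1: one site.** For each index $i$, define a $P$-periodic input by

$$b^i_t=\varphi_{i,\ell_k}|_X\quad\text{for }-T_{k+1}\le t<-T_k\ \ (0\le k<J),\qquad b_t^i=0\quad\text{for }-\tau\le t<0.$$

With errors $e_t=-b_t^i$, the recursion in (2) has the periodic solution

$$u_t^i=\sum_{j\ge0}G_jb^i_{t-1-j}=\sum_{j=0}^{P-1}\Theta_j(A)b^i_{t-1-j},\qquad\Theta_j(a)=\frac{\eta a\,q^j}{1-q^P},\quad q=1-\eta a.$$

On the spectrum of $A$, the $\Theta_j$ are positive, decrease in $j$, and sum to $1$.

**Step 2: the peak.** Let $-\tau\le t<0$. The $k$-th bump occurs at the lags $t+T_k\le j<t+T_{k+1}$. Hence

$$u_t^i=\sum_{k<J}m_k(A)\varphi_{i,\ell_k},\qquad m_k(a)=q^{t+T_k}\,\frac{1-q^{T_{k+1}-T_k}}{1-q^P}\in[0,1].$$

Fix $k$ and put $\psi=1-m_k$. The inequalities $1-j\eta a\le q^j\le1/(1+j\eta a)$ give

$$\psi(a)\le(1-q^{T_k})+q^{T_{k+1}-T_k}\le\frac a{z_k}+\frac{2z_{k+1}}a .$$

Split $\psi=\psi_1+\psi_2$ with $\psi_1=\min\{\psi,a/z_k\}$. Then $0\le\psi_2\le\min\{1,2z_{k+1}/a\}$, and

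$$(1+z_k/a)\psi_1^2\le2,\qquad(1+z_{k+1}/a)\psi_2^2\le3z_{k+1}/a.$$

Lemma A.1, applied to $\mathcal Iy$, says that $\|y\|_X^2\le C\rho^{-d}\langle(I+\rho^{2s}B)y,y\rangle_n$. We use it with $\rho_k$ for $\psi_1$ and with $\rho_{k+1}$ for $\psi_2$. Write $\varphi=\varphi_{i,\ell_k}$. By (4) and $\langle B\varphi,\varphi\rangle_n\le\|\varphi\|_{\mathcal H}^2$,

$$\|\psi_1(A)\varphi\|_X^2\le C\rho_k^{-d}\|\varphi\|_n^2\le C(\ell_k/\rho_k)^d,$$

$$\|\psi_2(A)\varphi\|_X^2\le C\rho_{k+1}^{2s-d}\|\varphi\|^2_{\mathcal H}\le C(\rho_{k+1}/\ell_k)^{2s-d}.$$

Both ratios equal $R^{-1/(4s)}$, and $C$ does not depend on $R$. Fix $R$ so large that $\|\psi(A)\varphi\|_X\le1/2$. Since $\varphi(X_i)=1$,

$$u_t^i(X_i)\ge J/2\qquad\text{for }-\tau\le t<0.\tag{12}$$

**Step 3: sites that barely interact.** For every $t$ we have, entrywise,

$$|u_t^i|\le U^i:=\sum_{k<J}\sum_{j<P}|\Theta_j(A)\varphi_{i,\ell_k}|.$$

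Monotonicity gives $\Theta_j\le1/(j+1)$, and the bound on $q^P$ gives $\Theta_j\le\Theta_0\le\eta\kappa+1/P$. The spectral norms of the $\Theta_j(A)$ therefore sum to at most $C+\log(1+\eta\kappa P)\le C\log n$. By (4),

$$\|U^i\|_{1,n}\le\|U^i\|_n\le Ch^{d/4}\log^2n .$$

Draw $i_0,\dots,i_{N-1}$ independently and uniformly from $\{1,\dots,n\}$. Then

$$\mathbb E\sum_{p\ne p'}U^{i_{p'}}(X_{i_p})\le CN^2h^{d/4}\log^2n\le Ch^{d/8}\log^2n .$$

The probability that some two sites lie within distance $2h^{1/2}$ is at most $CN^2h^{d/2}$. Both bounds tend to zero as $n\to\infty$. We can thus fix sites for which the sum is at most $1$ and bumps at different sites have disjoint supports.

**Step 4: staggering.** Set

$$\bar w_t=\sum_p\sigma_pu^{i_p}_{t-p\tau},\qquad\bar e_t=-\sum_p\sigma_pb^{i_p}_{t-p\tau}.$$

By linearity this is a periodic solution. Disjoint supports give $\|\bar e_t\|_X\le1$. For every $t$, some $p$ has $t-p\tau\in[-\tau,0)$ modulo $P$. For that $p$, (12) and Step 3 give $\sigma_p\bar w_t(X_{i_p})\ge J/2-1$. $\square$

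*Proof of Proposition 3.7.* The exact trajectory $w_t^{\rm ideal}=(I-\eta A)^tw_0$ never vanishes, since $w_0\neq0$ and $I-\eta A$ is invertible. Each coordinate is a finite linear combination of powers of positive numbers, so it is eventually nonnegative or eventually nonpositive. Choose the signs in Lemma 3.6 so that $\sigma_pw_t^{\rm ideal}(X_{i_p})\ge0$ for all $p$ and all large $t$.

By periodicity, there is $\gamma>1$ with $(\gamma-1)\|(\eta A)^{-1}\bar w_t\|_X\le1$ for all $t$. For $\xi>0$, define

$$w_t=w_t^{\rm ideal}+\xi\big(\gamma^t\bar w_t-(I-\eta A)^t\bar w_0\big),\qquad e_t=\xi\gamma^t\big(\bar e_t-(\gamma-1)(\eta A)^{-1}\bar w_{t+1}\big).$$

Substitution shows that this solves the recursion from the given $w_0$. Moreover $\|e_t\|_X\le2\xi\gamma^t$.

Choose $t_0$, independent of $\xi$, from which on the sign conditions hold and $\|(I-\eta A)^t\bar w_0\|_X\le1$. We may assume $J\ge17$. For $t\ge t_0$,

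$$\|w_t\|_X\ge\xi\big(\gamma^t(J/2-1)-1\big)\ge\xi\gamma^tJ/4,$$

so $\|e_t\|_X\le(8/J)\|w_t\|_X$. For small $\xi$ the same inequality holds for all $t<t_0$, because $e_t\to0$ and $w_t\to w_t^{\rm ideal}\ne0$ as $\xi\to0$.

Since $\|w_t\|_X\le\|\mathcal Iw_t\|_Z$, Lemma 3.1(ii) applies whenever $\epsilon\ge17/J$. By (2), $L(f_t)\ge\xi^2J^2\gamma^{2t}/(32\kappa^2)$ for $t\ge t_0$. $\square$

*Proof of Theorem 3.8.* Claims (i) and (ii) follow from Propositions 3.5 and 3.7.

For (iii), the bump $\varphi_{i,h/M}$ interpolates $\mathbf 1_i$, so $\|\mathcal I\mathbf 1_i\|^2_{\mathcal H}\le Ch^{d-2s}$. Apply (6) with $y=\mathbf 1_i$ and $\rho=h$. Here $\omega_h^2y=y$ and $\|y\|_{[h]}^2=1/n\le Mh^d$. We obtain $E_h(\omega_h\mathcal I\mathbf 1_i)\le Ch^d$, and Lemma A.1 gives

$$|\mathcal I\mathbf 1_i(x)|\le C(1+|x-X_i|/h)^{-d-1}.$$

Summing over the $h/M$-separated points $X_i$ gives $\Lambda\le C$. $\square$

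### A.4 Leaf averages (Section 3.3)

Put $V_t=\langle Ar_t,r_t\rangle_n$. Then $2\lambda L(f_t)\le V_t\le2\kappa L(f_t)$ and $\|w_t\|_n^2\ge\lambda V_t$. Since $r_{t+1}=r_t-\eta g_t|_X$, every run satisfies

$$V_{t+1}\le V_t-2\eta\langle w_t,g_t\rangle_n+\eta^2\kappa\|g_t\|_n^2.\tag{13}$$

*Proof of Proposition 3.9.* Leaf averaging is an orthogonal projection for $\langle\cdot,\cdot\rangle_n$, so $\langle w_t,g_t\rangle_n=\|g_t\|_n^2$. Thus $V_{t+1}\le V_t-\eta\|g_t\|_n^2$. The test gives

$$\lambda V_t\le\|w_t\|_X^2\le(1+\epsilon)^2\|g_t\|_X^2\le n(1+\epsilon)^2\|g_t\|_n^2.$$

Combine the two inequalities and iterate. $\square$

### A.5 Other kernels (Section 4)

*Proof of Proposition 4.1.* If $\epsilon<1/(1+\Lambda_Z\sqrt n)$, Lemma 3.1(i) gives $\|e_t\|_n\le\delta\|w_t\|_n$ with $\delta=\epsilon\Lambda_Z\sqrt n/(1-\epsilon)<1$. Take $\eta=(1-\delta)/(4\kappa)$. Then (13) yields $V_{t+1}\le(1-\eta(1-\delta)\lambda)V_t$. This proves both lower bounds.

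For the upper bound, let $\Lambda>1$ and $\epsilon>1/(\Lambda-1)$. Choose $w\ne0$ with $\|\mathcal Iw\|_\Omega=\Lambda\|w\|_X$, and take $f_0=0$ and $Y=-Bw$. For $\gamma>1$, the sequences

$$w_t=\gamma^tw,\qquad e_t=-\gamma^t\big(w+(\gamma-1)(\eta A)^{-1}w\big)$$

solve the recursion. The ratio $\|e_t\|_X/\|\mathcal Iw_t\|_\Omega$ does not depend on $t$, and tends to $1/\Lambda<\epsilon/(1+\epsilon)$ as $\gamma\to1$. Lemma 3.1(ii) gives a divergent certified run for every $\eta$. $\square$

*Proof of Proposition 4.2.* We use the reduction to polynomials from [19]. Put $\zeta(x)=e^{2\mu x/(n-1)}$. The interpolants are the functions $e^{-\mu x^2}p(\zeta(x))$ with $\deg p<n$. Hence

$$\mathcal I\mathbf 1_j(x)=e^{\mu(X_j^2-x^2)}\prod_{l\ne j}\frac{\zeta(x)-\zeta(X_l)}{\zeta(X_j)-\zeta(X_l)}.$$

By the mean value theorem, each factor equals $(x-X_l)/(X_j-X_l)$ times a number between $e^{-2\mu/(n-1)}$ and $e^{2\mu/(n-1)}$. So $\Lambda=\max_x\sum_j|\mathcal I\mathbf 1_j(x)|$ is within a factor $e^{3\mu}$ of the Lebesgue constant of polynomial interpolation at $n$ equispaced nodes. That constant is asymptotic to $2^n/(en\log n)$ [20]. Now apply Proposition 4.1. $\square$

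*Proof of Proposition 4.3.* Let $H$ be the normalized Sylvester–Hadamard matrix. It is symmetric, satisfies $H^2=I$, and has entries $\pm n^{-1/2}$. The matrix $\Gamma=(3I+H)/2$ has eigenvalues $1$ and $2$.

Take continuous bumps $\varphi_j$ with disjoint supports and $0\le\varphi_j\le1=\varphi_j(X_j)$. Set $K(x,y)=\sum_{j,l}\Gamma_{jl}\varphi_j(x)\varphi_l(y)$. Then $A=\Gamma/n$ and $\mathcal Iy=\sum_jy_j\varphi_j$, so $\Lambda=1$. Proposition 4.1 gives the lower bounds.

For the upper bounds, let $\mathrm i=\sqrt{-1}$ and define

$$b=\sqrt n\,H(\mathbf 1_1+\mathrm i\mathbf 1_2),\qquad S=\Gamma(\mathrm iI+\Gamma)^{-1},\qquad\zeta=1+\mathrm i\eta/n .$$

Then $w_t=\operatorname{Re}(\zeta^tSb)$ and $e_t=-\operatorname{Re}(\zeta^tb)$ solve the recursion, and $|\zeta|>1$. Evaluating $S$ on the two eigenspaces of $H$ shows that $S=a_0I+a_1H$ with $|a_0|\le1$ and $|a_1|=1/\sqrt{40}$.

The entries of $b$ have modulus $\sqrt2$, while $Hb=\sqrt n(\mathbf 1_1+\mathrm i\mathbf 1_2)$. Looking at the first two coordinates of $w_t$, we obtain

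$$\|e_t\|_X\le\sqrt2\,|\zeta|^t,\qquad\|w_t\|_X\ge\big(\sqrt{n/80}-\sqrt2\big)|\zeta|^t .$$

Take $f_0=0$ and $Y=-Bw_0$. For large $n$ and every $\eta$, Lemma 3.1(ii) gives a divergent certified run at tolerance $C/\sqrt n$ for either test. $\square$
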